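\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Tr}{\operatorname{Tr}}

\title{A stochastic maximum principle for singular dissipative drifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We prove Peng's maximum principle for finite dimensional equations whose drift contains an uncontrolled convex potential that may be singular or grow faster than any polynomial. The other coefficients are $C^2$, of polynomial growth and jointly dissipative. The noise may be controlled and degenerate, and the actions form a separable metric space. Two classes of potentials are treated. In the first, the main requirement is that the Hessian be bounded by a power less than $2$ of the gradient. The second, at the critical power $2$, consists of logarithmic barriers of any strength on Weyl chambers and non-obtuse polyhedra, with bounded normal noise and a Neumann condition on the terminal cost. It includes Dyson Brownian motion for every $\beta>0$, although particles may collide and the coefficients of the adjoint equations are then not integrable in time. For every power greater than $2$ we give a counterexample.
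\end{abstract}

\section{Introduction}
The stochastic maximum principle (SMP) expresses a necessary condition for optimality through backward stochastic differential equations (BSDEs). For a controlled diffusion term and a non-convex set of actions it is due to Peng \cite{Peng}, who assumed Lipschitz coefficients; see also \cite{YZ}. Orrieri \cite[Theorem 3.1]{O} extended it to dissipative drifts that have polynomial growth together with their first two derivatives. Orrieri and Veverka \cite{OV}, working on an infinite horizon, also allowed a superlinear diffusion under a joint dissipativity condition. Dissipative SPDEs were studied in \cite{FO}. These works keep the polynomial bounds, which give moments of all orders to the coefficients of the variation equations. Results for irregular drifts, such as \cite{MT}, rely instead on uncontrolled non-degenerate noise.

Many dissipative equations have no polynomial bounds. The main examples are Bessel processes, Dyson Brownian motion and other diffusions repelled by the walls of a polyhedron \cite{CL,Demni,Lep,Mal}. Control problems of Dyson type appear in \cite{CCP,BLS}, but we know of no principle of Peng's type for them. Here we consider the equation
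\begin{equation}\label{SDE}
dx(t)=\bigl[A(x(t))+b(t,x(t),u(t))\bigr]dt+\sigma(t,x(t),u(t))\,dW(t),\qquad x(0)=x_0\in O,
\end{equation}
where $A=-\nabla\varphi$ and $\varphi$ is convex on an open convex set $O\subset\R^n$. The cost to be minimized is
\[ J(u(\cdot))=\E\Bigl[\int_0^T f(t,x(t),u(t))\,dt+h(x(T))\Bigr]. \]
On $b$ and $\sigma$ we impose the conditions of \cite{OV}, so the case $A=0$ already contains the theorem of \cite{O}. The scope of the result is best seen on a force of size $(\text{distance})^{-\gamma}$ exerted by the walls of a polyhedron.
\begin{itemize}
\item If $\gamma>1$, the SMP holds in every polyhedron. The same case of our theorem covers drifts of exponential or doubly exponential growth.
\item If $\gamma=1$, the SMP holds in Weyl chambers and non-obtuse polyhedra, however weak the repulsion. We assume here that the normal components of $\sigma$ are bounded and that $h$ satisfies a Neumann condition.
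\item If $0<\gamma<1$, the SMP can fail in a half-space, whatever adjoint processes one chooses.
\end{itemize}

The first statement comes from a Lyapunov function; the second is the main contribution. For $\gamma=1$ the state may reach the walls, and then $\int_0^T|DA(x(t))|dt$ can be infinite. This happens already for a Bessel process of dimension less than $2$. Moment bounds on the coefficients are thus unavailable. We use instead that the second order Taylor remainder of $A$ at a wall equals the energy dissipated by that wall, divided by the distance to it. Two estimates make this quotient integrable against the first adjoint process. The normal component of that process vanishes at the wall with every H\"older exponent below $1$ (Theorem \ref{t.first}). Moreover, the dissipation integrates a small negative power of the distance (Lemma \ref{l.weight}).

Several ingredients have known antecedents. The bound on $\int|A|dt$ by means of an interior point is standard for multivalued equations \cite{Cepa}, and we improve it by Gehring's argument \cite{Geh}. Derivatives of the uncontrolled Bessel flow are studied in \cite{Vos,EA}, and the process $N$ in Theorem \ref{t.first} is a multidimensional version of a martingale used in \cite{EA}. Nash's method was applied to the linearized Dyson dynamics in \cite{EY}. As in \cite{FHT,OV}, we handle the second adjoint process through a quadratic functional of the linearized state.

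Section 2 contains the hypotheses and the analysis of the state and adjoint equations. The main theorem is stated in Section 3. Section 4 expands the cost under a spike variation, and Section 5 completes the proof. The counterexample is in Section 6.

\section{Notations and Preliminaries}
Let $W$ be a $d$-dimensional Brownian motion with augmented natural filtration $(\F_t)$, and let $\E_t=\E[\,\cdot\,|\F_t]$. An admissible control is any progressive process with values in $U$. We write $\|\cdot\|_k$ for the norm of $L^k(\Omega)$ and $Y^*=\sup_t|Y(t)|$. An integral without limits is a time integral over $[0,T]$. The constants $c,C>0$ may change from line to line. So may $\Theta$, which denotes a random variable $\geq1$ whose moments of all orders are bounded uniformly in the approximation parameters.

\medskip
\noindent\textsc{Hypotheses}
\begin{itemize}
\item[(H1)] $U$ is a separable metric space.
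\item[(H2)] The maps $b,\sigma,f$, defined on $\Omega\times[0,T]\times\R^n\times U$, are progressively measurable and continuous in $u$. The map $h$ is $\F_T\otimes\mathcal B(\R^n)$-measurable. All four are $C^2$ in $x$, and they and their first two $x$-derivatives are bounded by $C(1+|x|)^{m_0}$ for some $m_0$.
\item[(H3)] For each $K\geq1$ there is $c_K\geq0$ such that $L=D_xb$ and $B^j=D_x\sigma^j$ satisfy everywhere
\begin{equation}\label{diss}
\ip{Ly,y}+K\sum_{j=1}^d|B^jy|^2\leq c_K|y|^2,\qquad y\in\R^n.
\end{equation}
\item[(H4)] $A=-\nabla\varphi$, where $\varphi\in C^3(O)$ is convex, and either (a) or (b) holds.
\begin{itemize}
\item[(a)] (\emph{Subcritical case}) $\varphi\geq0$, $|A(x)|\to\infty$ as $x$ tends to any point of $\partial O$, and for some $\vartheta<2$
\[ |DA|\leq C(1+|x|)^{m_0}(1+|A|)^{\vartheta},\qquad |D^2A|\leq C(1+|x|+|A|)^{m_0}. \]
\item[(b)] (\emph{Critical case}) There are distinct affine functions $\ell_1,\dots,\ell_m$ with unit gradients $n_i$, and numbers $a_i>0$, such that
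\[ O=\{\ell_i>0\text{ for all }i\},\qquad A(x)=\sum_{i=1}^m\frac{a_i}{\ell_i(x)}\,n_i. \]
Let $I$ be the set of $j$ for which $\bar O\cap\{\ell_j=0\}$ has dimension $n-1$. We require:
\begin{itemize}
\item[(b1)] if $j\in I$, $i\neq j$ and $\ip{n_i,n_j}>0$, then the mirror image $\ell_i-2\ip{n_i,n_j}\ell_j$ equals $\ell_{i'}$ for some $i'$ with $a_{i'}\geq a_i$;
\item[(b2)] $\sigma^Tn_i$ is bounded for every $i$;
\item[(b3)] $\ip{D_xh,n_j}=0$ on $\bar O\cap\{\ell_j=0\}$ for every $j\in I$.
\end{itemize}
\end{itemize}
\end{itemize}

\noindent\textsc{Remarks}
\begin{enumerate}
\item (H3) holds if $b$ is $\alpha$-dissipative and $\sigma$ is Lipschitz, as in \cite{O}. By convexity, \eqref{diss} passes to averages of the derivatives along a segment, hence to increments of $b$ and $\sigma$.
\item In case (b) no relation is assumed between the $a_i$ and the size of the noise.
\item A solution of \eqref{SDE} is a continuous adapted process in $\bar O$ that lies in $O$ for a.e.\ $t$, has $\int|A(x)|<\infty$ and satisfies the equation.
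\item We use Hoffman's bound \cite{Hof}: the distance from a point to a nonempty polyhedron is at most a constant, depending only on the normals, times the largest violation of the constraints.
\end{enumerate}

The forward estimates rest on the following standard lemma.

\begin{lemma}\label{l.energy}
Let $dY=F\,dt+\Sigma\,dW$ on $[\tau,T]$, where $\tau$ is a stopping time. Let $e,\alpha,\beta$ be nonnegative progressive processes. Suppose that for each $K\geq1$ there is $c'_K$ with
\[ \ip{Y,F}+K|\Sigma|^2+e\leq c'_K\bigl(|Y|^2+\alpha|Y|+\beta^2\bigr). \]
Then for $k\geq2$, with suprema and integrals taken over $[\tau,T]$,
\[ \|Y^*\|_k+\bigl\|({\textstyle\int} e)^{1/2}\bigr\|_k\leq C_k\Bigl(\|Y(\tau)\|_k+\bigl\|{\textstyle\int}\alpha\bigr\|_k+\bigl\|({\textstyle\int}\beta^2)^{1/2}\bigr\|_k\Bigr). \]
\end{lemma}
\begin{proof}
Multiply $Y$ and $\Sigma$ by $\exp(-c'_Kt)$ to remove the term $|Y|^2$, and localize. It\^o's formula bounds each of $(Y^*)^2$, $K\int|\Sigma|^2$ and $\int e$ by
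\[ |Y(\tau)|^2+2c'_K\Bigl(Y^*\int\alpha+\int\beta^2\Bigr)+2\sup_t\Bigl|\int_\tau^t\ip{Y,\Sigma\,dW}\Bigr|. \]
By the Burkholder--Davis--Gundy (BDG) inequality, the last term has $L^{k/2}$ norm at most $C_k\|Y^*\|_k\|(\int|\Sigma|^2)^{1/2}\|_k$, with $C_k$ independent of $K$. For large $K$ it is absorbed, and Young's inequality gives the claim.
\end{proof}

In case (b) we put $\rho=\min(1,\ell_1,\dots,\ell_m)$.

\begin{prop}\label{p.state}
Under (H1)--(H4), equation \eqref{SDE} has a unique solution for each admissible control, and $x^*\leq\Theta$. In case (a) the solution stays in $O$, $\varphi(x)^*\leq\Theta$, and $A,DA,D^2A$ are bounded on $O$ by a polynomial in $|x|$ and $\varphi$. In case (b) there is $\theta\in(0,1)$ such that
\begin{equation}\label{inv}
\int\rho(x)^{-1}\leq\Theta,\qquad \Bigl\|\int\rho(x)^{-1-\theta}\Bigr\|_4\leq C.
\end{equation}
All bounds are uniform in the control.
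\end{prop}

\begin{proof}
Since $A$ is dissipative, uniqueness follows from Lemma \ref{l.energy}.

\emph{Case (a).} We may take $\vartheta\geq1$. Let $g=|A(x)|\geq1$ and follow the curve $z'=A(z)/|A(z)|$ from $x$. By convexity $|A|$ does not increase along it, so the curve cannot reach $\partial O$. The bound on $DA$ gives $|A|\geq g/2$ on an arc of length $c(1+|x|)^{-m_0}g^{1-\vartheta}$. Along this arc $\varphi$ decreases at rate $|A|$ and remains nonnegative. Hence $\varphi(x)\geq c(1+|x|)^{-m_0}g^{2-\vartheta}$. This gives the polynomial bounds and shows that $\varphi\to\infty$ at $\partial O$.

A solution exists until it leaves all compact subsets of $O$, and Lemma \ref{l.energy} for $x-x_0$ gives $x^*\leq\Theta$ up to that time. For $k\geq1$, the drift of $(1+\varphi(x))^k$ is at most
\[ k(1+\varphi)^{k-1}\Bigl[-|A|^2+C(1+|x|)^{3m_0}\Bigl((1+|A|)^\vartheta+\frac{k|A|^2}{1+\varphi}\Bigr)\Bigr]. \]
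Since $\varphi(x)\leq\varphi(x_0)+|A(x)||x-x_0|$, the bracket is negative where $\varphi$ exceeds a suitable polynomial in $|x|$. Elsewhere the whole expression is bounded by a polynomial in $|x|$. Stopping when $\varphi$ reaches $\lambda$ gives $\mP(\varphi(x)^*>\lambda)\leq C_k\lambda^{-k}$. So the solution is global and $\varphi(x)^*\leq\Theta$.

\emph{Case (b).} Let $g_\delta(s)$, $s\in\R$, be the positive root of $\delta g^2+sg=1$. It is smooth, decreasing and Lipschitz in $s$. Let $x^\delta$ solve \eqref{SDE} with $A$ replaced by $A_\delta=\sum a_ig_\delta(\ell_i)n_i$. Put $g_i=g_\delta(\ell_i(x^\delta))$ and $G=\max_ig_i$. For every $z$,
\begin{equation}\label{test}
\ip{A_\delta(x^\delta),x^\delta-z}=\sum_ia_i\bigl(1-\delta g_i^2-\ell_i(z)g_i\bigr).
\end{equation}
With $z=x_0$, Lemma \ref{l.energy} gives $(x^\delta)^*+\int G\leq\Theta$.

Let $\lambda_0=1/\rho(x_0)$ and $\Lambda=\delta^{-1/2}$, with $\delta$ small. For $\lambda\in[\lambda_0,\Lambda]$ put $r=1/\lambda-\delta\lambda\geq0$, so that $g_\delta(r)=\lambda$. The polyhedron $D=\{\min_i\ell_i\geq r\}$ contains $x_0$. The function $F=\frac12\operatorname{dist}(\cdot,D)^2$ has the $1$-Lipschitz gradient $x-z$, where $z$ is the point of $D$ nearest to $x$. It vanishes on $D$ and is invariant under translations orthogonal to all the $n_i$. Apply It\^o's formula to mollifications of $F$. By (b2), the second order term is bounded in the limit by $C\one_{G\geq\lambda}$. Hoffman's bound gives $|x^\delta-z|\leq C(r+\delta G)$. Using \eqref{test}, $F\geq0$ and $F(x_0)=0$, we obtain
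\[ \E\int\one_{G\geq\lambda}\,G(r+\delta G)\leq C\,\E\int\one_{G\geq\lambda}\bigl(1+|b|(r+\delta G)\bigr). \]
Here $r\leq1/\lambda$, $\delta\leq\lambda^{-2}$, and $r+\delta G\geq1/\lambda$ on $\{G\geq\lambda\}$. By Young's inequality,
\begin{equation}\label{gehring}
\E\int\one_{G\geq\lambda}\Bigl(\frac G\lambda+\delta G^2\Bigr)\leq C\,\E\int\one_{G\geq\lambda}+\frac C{\lambda^2}.
\end{equation}
The choice $\lambda=\Lambda$ and the bound on $\E\int G$ yield $\delta\,\E\int G^2\leq C\sqrt\delta$. Next, multiply \eqref{gehring} by $\theta_0\lambda^{\theta_0}$, with $0<\theta_0\leq1/2$, and integrate over $[\lambda_0,\Lambda]$. This gives
\[ \E\int G(G\wedge\Lambda)^{\theta_0}\leq C\theta_0\,\E\int G(G\wedge\Lambda)^{\theta_0}+C. \]
We fix $\theta_0$ with $C\theta_0\leq1/2$. The left side is then bounded uniformly in $\delta$.

If $g=g_\delta(s)$ and $g'=g_{\delta'}(s')$, the identity $s=1/g-\delta g$ gives $(s-s')(g-g')\leq(\delta+\delta')gg'$. Hence Lemma \ref{l.energy} gives $\|(x^\delta-x^{\delta/2})^*\|_2^2\leq C\sqrt\delta$. Along $\delta=2^{-k}$, therefore, $x^\delta$ converges a.s.\ uniformly to a process $x$. Moreover $g_i\to1/\ell_i(x)$ where $\ell_i(x)>0$, and $g_i\to\infty$ elsewhere. By Fatou's lemma, $x(t)\in O$ for a.e.\ $t$, $\int\rho^{-1}\leq\Theta$ and $\E\int\rho^{-1-\theta_0}\leq C$. The $g_i$ are uniformly integrable along the sequence, so $x$ solves \eqref{SDE}. Finally, for $\theta=\theta_0/8$ we have $\int\rho^{-1-\theta}\leq(\int\rho^{-1-\theta_0})^{1/8}(\int\rho^{-1})^{7/8}$, which proves \eqref{inv}.
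\end{proof}

From now on $(\bar x,\bar u)$ is a fixed admissible pair. Coefficients without arguments, or with $t$ as the only argument, are evaluated along it. For $x\in O$ define the Hamiltonian
\[ H(t,x,u,p,q)=\ip{p,A(x)+b(t,x,u)}+\Tr[q^T\sigma(t,x,u)]-f(t,x,u). \]
With $L=DA+D_xb$, $B^j=D_x\sigma^j$, $g=-D_xf$ and $G=D_x^2H(t,\bar x,\bar u,p,q)$, the two adjoint equations are
\begin{align}
-dp&=\Bigl[L^Tp+\sum_j(B^j)^Tq_j+g\Bigr]dt-\sum_jq_j\,dW^j,\label{adj1}\\
-dP&=\Bigl[L^TP+PL+\sum_j\bigl((B^j)^TPB^j+(B^j)^TQ_j+Q_jB^j\bigr)+G\Bigr]dt-\sum_jQ_j\,dW^j,\label{adj2}
\end{align}
with $p(T)=-D_xh(\bar x(T))$ and $P(T)=-D_x^2h(\bar x(T))$. We first solve equations of this form when the coefficients are integrable.

\begin{lemma}\label{l.bsde}
Let $L,B^j$ be any progressive matrices satisfying \eqref{diss}, such that $\int(|L|+\sum|B^j|^2)$ has all moments. If the terminal values, $\int|g|$ and $\int|G|$ have all moments, then \eqref{adj1} and \eqref{adj2} have unique solutions for which $p^*,P^*,\int|q|^2,\int|Q|^2$ have all moments. The bounds on $(p,q)$ depend on $L,B^j$ only through the $c_K$. Moreover,
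\begin{equation}\label{L2}
\|p^*\|_2+\bigl\|({\textstyle\int}|q|^2)^{1/2}\bigr\|_2\leq C\bigl\||p(T)|+{\textstyle\int}|g|\bigr\|_2 .
\end{equation}
If the left side is finite, \eqref{L2} remains true with the integrability of $L$ replaced by $\int|L^Tp|<\infty$ a.s.
\end{lemma}
\begin{proof}
Let $\Phi(s,t)$ be the fundamental matrix of $dY=LY\,ds+\sum B^jY\,dW^j$. It is invertible, and Lemma \ref{l.energy} gives $\E_t\sup_{s\geq t}|\Phi(s,t)|^k\leq C_k$. Put
\begin{align*}
p(t)&=\E_t\Bigl[\Phi(T,t)^Tp(T)+\int_t^T\Phi(s,t)^Tg\,ds\Bigr],\\
P(t)&=\E_t\Bigl[\Phi(T,t)^TP(T)\Phi(T,t)+\int_t^T\Phi(s,t)^TG\,\Phi(s,t)\,ds\Bigr].
\end{align*}
Doob's inequality bounds $p^*$ and $P^*$. Martingale representation and It\^o's formula give $q$, $Q$ and the equations. Conversely, It\^o's formula shows that every solution in the stated class has this form. The remaining bounds follow from It\^o's formula for $|p|^2$ and $|P|^2$ and from BDG. For $p$ one uses only that $2\ip{p,L^Tp+\sum(B^j)^Tq_j}\leq2c_1|p|^2+\frac12|q|^2$.
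\end{proof}

\noindent\textsc{Convention.} In case (a) we now add $A$ to $b$ and put $m=0$, so that sums over $i$ are empty. Then (H3) holds on $O$. By Proposition \ref{p.state} and the convexity of $\varphi$, in both cases $b,\sigma,f,h$ and their first two derivatives are bounded by $\Theta$ on the segments joining two admissible trajectories, uniformly in $t$ and $u$. We put $H_0=\ip{p,b}+\Tr[q^T\sigma]-f$.

\medskip
For weights $\kappa=(\kappa_i)$ and $0<\delta\leq1/2$ let
\[ M[\kappa]=\sum_ia_i\kappa_in_in_i^T,\qquad \ell_i^\delta(z)=\ell_i(z)+\delta\ell_i(x_0),\qquad \kappa_i^\delta(t)=\frac1{\ell_i(\bar x(t))\,\ell_i^\delta(\bar x(t))}. \]
In case (b), $DA=-M[(\ell_i^{-2})]$. We approximate it by $-M[\kappa^\delta]$, which is integrable in time by \eqref{inv}.

\begin{thm}\label{t.first}
Under (H1)--(H4), the first adjoint equation has a unique solution with $\E[(p^*)^2+\int|q|^2]<\infty$ and $\int|DA(\bar x)p|<\infty$ a.s. It satisfies $p^*+\int|q|^2\leq\Theta$. In case (b), for each $\mu\in(0,1)$ there is $\Theta$ such that
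\begin{equation}\label{holder}
|\ip{n_i,p(t)}|\leq\Theta\,\ell_i(\bar x(t))^\mu,\qquad t\in[0,T],\ 1\leq i\leq m.
\end{equation}
\end{thm}

\begin{proof}
Uniqueness follows from \eqref{L2}, and case (a) from Lemma \ref{l.bsde}. In case (b) let $(p^\delta,q^\delta)$ be the solution with $L=D_xb-M[\kappa^\delta]$. Then $(p^\delta)^*+\int|q^\delta|^2\leq\Theta$. Consequently $F=D_xb^Tp^\delta+\sum(D_x\sigma^j)^Tq_j^\delta-D_xf$ satisfies $\int|F|^2\leq\Theta$. In the first three steps we prove
\begin{equation}\label{holderd}
|\ip{n_i,p^\delta(t)}|\leq\Theta\,\ell_i^\delta(\bar x(t))^\mu.
\end{equation}

\emph{Step 1: an invariant polyhedron.} The set $O_\delta=\{\ell_k^\delta\geq0\text{ for all }k\}=(1+\delta)\bar O-\delta x_0$ contains $\bar O$, and it is cut out by the constraints with $k\in I$. Consider the affine vector field
\[ V(s,z)=\sum_ka_k\kappa_k^\delta(s)\ell_k^\delta(z)n_k. \]
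Its linear part is $M[\kappa^\delta]$, and $V(s,\bar x(s))=A(\bar x(s))$.

Let $z\in O_\delta$, $j\in I$ and $\ell_j^\delta(z)=0$. We claim that $\ip{n_j,V(s,z)}\leq0$. If $k\neq j$ and $\ip{n_k,n_j}>0$, the index $k'$ given by (b1) satisfies
\[ \ip{n_{k'},n_j}=-\ip{n_k,n_j},\qquad \ell_{k'}^\delta(z)=\ell_k^\delta(z),\qquad a_{k'}\kappa_{k'}^\delta\geq a_k\kappa_k^\delta. \]
The last inequality holds because $\ell_{k'}\leq\ell_k$ on $\bar O$. The map $k\mapsto k'$ is injective, so each positive term is compensated and the claim follows.

Now let $\zeta'=-V(\cdot,\zeta)$, and let $z$ be the point of $O_\delta$ nearest to $\zeta$. Then $z-\zeta$ is a nonnegative combination of the $n_j$, $j\in I$, that are active at $z$. By the claim and the monotonicity of $V$, $\ip{\zeta-z,\zeta'}\leq0$. Thus the flow of $V$, run backward in time, preserves $O_\delta$.

\emph{Step 2: a Nash inequality.} Fix $t$ and $i$. For $s\geq t$, follow the flow of $V$ from the point $z$ at time $s$ back to time $t$, and let $\lambda_s(z)$ be the value of $\ell_i^\delta$ at the point reached. The function $\lambda_s$ is affine and nonnegative on $O_\delta$. Its gradient $y(s)$ satisfies
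\[ \partial_s\lambda_s(z)=-\ip{y(s),V(s,z)},\qquad y'=-M[\kappa^\delta]y,\qquad y(t)=n_i. \]
In particular $y$ is adapted, and $|y|$ is positive, nonincreasing and at most $1$. The process $N(s)=\lambda_s(\bar x(s))$ is nonnegative, and the singular drift cancels in its differential:
\[ dN=\ip{y,b}\,ds+\ip{y,\sigma\,dW},\qquad N(t)=\ell_i^\delta(\bar x(t)). \]
By Farkas' lemma, $\lambda_s=v_0+\sum_{j\in I}v_j\ell_j^\delta$ with nonnegative coefficients. Therefore
\begin{equation}\label{farkas}
y(s)=\sum_{j\in I}v_jn_j,\qquad \sum_{j\in I}v_j\ell_j^\delta(\bar x(s))\leq N(s).
\end{equation}
Since $\kappa_j^\delta\geq(\ell_j^\delta)^{-2}$, we get
\[ |y|^2\leq N\max_j\frac{|\ip{n_j,y}|}{\ell_j^\delta}\leq CN\ip{M[\kappa^\delta]y,y}^{1/2}. \]
Hence $N^2\frac{d}{ds}|y|^{-2}\geq c$, and so
\begin{equation}\label{nash}
|y(s)|\leq C_1(s-t)^{-1/2}\sup_{[t,s]}N.
\end{equation}

\emph{Step 3: proof of \eqref{holderd}.} Fix $\nu\in(\mu,1)$. For $\epsilon>0$, let $\tau$ be the first time $s$ at which $C_1\int_t^s|b(s')|(s'-t)^{-1/2}ds'=\epsilon$, with $\tau=T$ if there is none. Put $\bar N=\sup_{[t,\tau]}N$. At each stopping time, the $\E_t$-mean of $N$ is at most that of the increasing process $N(t)+\int_t^\cdot|y||b|$. Lenglart's inequality \cite[Chapter IV, \S4]{RY} and \eqref{nash} give
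\[ \E_t\bar N^\nu\leq\frac{2-\nu}{1-\nu}\,\E_t\Bigl(N(t)+\int_t^\tau|y||b|\Bigr)^\nu\leq\frac{2-\nu}{1-\nu}\bigl(N(t)^\nu+\epsilon^\nu\E_t\bar N^\nu\bigr). \]
The expectations are finite since $|y|\leq1$. We fix $\epsilon$ small and obtain $\E_t\bar N^\nu\leq CN(t)^\nu$.

On $\{\tau<T\}$ we have $(\tau-t)^{-1/2}\leq Cb^*\leq\Theta$, so $|y(s)|\leq|y(\tau)|\leq\Theta\bar N$ for $s\geq\tau$. As $|y|\leq|y|^\mu$, it follows that for all $s>t$
\[ |y(s)|\leq C\bar N^\mu\bigl((s-t)^{-\mu/2}+\Theta\bigr),\qquad\text{hence}\qquad\int_t^T|y||F|\leq\Theta\bar N^\mu. \]
By (b3), Hoffman's bound and (H2), $|\ip{n_j,p^\delta(T)}|\leq\Theta\ell_j(\bar x(T))$ for $j\in I$. So \eqref{farkas} gives $|\ip{y(T),p^\delta(T)}|\leq\Theta\min(N(T),|y(T)|)$. This is at most $\Theta\bar N^\mu$, both on $\{\tau=T\}$ and on $\{\tau<T\}$. Let $1/k=1-\mu/\nu$. It\^o's formula for $\ip{y,p^\delta}$ and H\"older's inequality yield
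\[ |\ip{n_i,p^\delta(t)}|=\Bigl|\E_t\Bigl[\ip{y(T),p^\delta(T)}+\int_t^T\ip{y,F}\Bigr]\Bigr|\leq\E_t[\Theta\bar N^\mu]\leq CN(t)^\mu(\E_t\Theta^k)^{1/k}. \]
Here $\Theta$ does not depend on $t$. Continuity in $t$ and Doob's inequality give \eqref{holderd}.

\emph{Step 4: the limit.} Take $\mu=1-\theta/2$ and $\delta'<\delta$. Then
\[ \kappa_i^{\delta'}|\ip{n_i,p^{\delta'}}|\leq\Theta\rho^{-1-\theta/2},\qquad 0\leq\kappa_i^{\delta'}-\kappa_i^\delta\leq C(\delta/\ell_i)^{\theta/2}\kappa_i^{\delta'}. \]
Thus $p^\delta-p^{\delta'}$ solves \eqref{adj1} with $L=D_xb-M[\kappa^\delta]$, zero terminal value and $|g|\leq\Theta\delta^{\theta/2}\rho^{-1-\theta}$. By \eqref{inv} and \eqref{L2}, $(p^\delta,q^\delta)$ is Cauchy. The first bound above makes $M[\kappa^\delta]p^\delta$ uniformly integrable, so the limit solves the adjoint equation. Its moment bounds and \eqref{holder} follow from Fatou's lemma along an a.s.\ uniformly convergent subsequence.
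\end{proof}

With this $(p,q)$, put $w_i^\delta=\ip{n_i,p}/\ell_i^\delta(\bar x)$. Let $(P^\delta,Q^\delta)$ be the solution, given by Lemma \ref{l.bsde}, of \eqref{adj2} with $P^\delta(T)=-D_x^2h(\bar x(T))$ and coefficients
\begin{equation}\label{Pdelta}
L^\delta=D_xb-M[\kappa^\delta],\qquad B^j=D_x\sigma^j,\qquad G^\delta=D_x^2H_0+2\sum_ia_iw_i^\delta\kappa_i^\delta\,n_in_i^T.
\end{equation}
For $\delta=0$ these are exactly the coefficients of the second adjoint equation.

\section{Statement of the Theorem}

\begin{thm}\label{t.SMP}
(SMP) Assume (H1)--(H4), let $(\bar x,\bar u)$ be an optimal pair, and let $(p,q)$ be the solution of the first adjoint equation given by Theorem \ref{t.first}.
\begin{itemize}
\item[(i)] There is a progressive process $P$ of symmetric matrices such that, a.s., $P^{2^{-k}}\to P$ uniformly on $\{t:\bar x(t)\in\K\}$ for every compact $\K\subset O$. Let $\tau\leq\tau'$ be stopping times such that $\bar x([\tau,\tau'])\subset O$ on $\{\tau<\tau'\}$. Then $P$ satisfies the second adjoint equation \eqref{adj2} on $[\tau,\tau']$, with some $Q$ for which $\int_\tau^{\tau'}|Q|^2<\infty$ a.s. In case (a), $(P,Q)$ is the unique solution on $[0,T]$ with moments of all orders.
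\item[(ii)] We have
\[ \mathcal H(t,\bar u(t))=\max_{u\in U}\mathcal H(t,u)\qquad d\mP\times dt\text{-a.e.}, \]
where $\Delta\sigma(t,u)=\sigma(t,\bar x(t),u)-\sigma(t,\bar x(t),\bar u(t))$ and
\[ \mathcal H(t,u)=H(t,\bar x(t),u,p(t),q(t))+\tfrac12\Tr\bigl[\Delta\sigma(t,u)^TP(t)\Delta\sigma(t,u)\bigr]. \]
\end{itemize}
\end{thm}

\begin{ex}
Case (a) holds on $\R^n$ for $\varphi=0$, $\varphi=\exp|x|^2$ and $\varphi=\exp\exp|x|^2$. It also holds for $A=\sum a_i\ell_i^{-\gamma}n_i$, $\gamma>1$, on any polyhedron. Indeed $\ip{A(x),x_0-x}\geq c\rho(x)^{-\gamma}-C$, so one can take $\vartheta=1+1/\gamma$.
\end{ex}

\begin{ex}
Condition (b1) is empty if $\ip{n_i,n_j}\leq0$ for $i\neq j$. This covers Bessel drifts and the logarithmic barriers of orthants, boxes and the standard simplex. It also holds for the positive roots of a reduced root system with invariant multiplicities, because a simple reflection permutes the other positive roots. In particular the theorem applies to the controlled Dyson model
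\[ dx_i=\Bigl[\frac\beta2\sum_{k\neq i}\frac1{x_i-x_k}+b_i(t,x,u)\Bigr]dt+\sigma_i(t,x,u)\,dW,\qquad x_1(0)<\dots<x_n(0), \]
for every $\beta>0$, if (H1)--(H3) hold, $\sigma$ is bounded and $h$ is symmetric. No symmetry is needed for $b,\sigma,f$. For $b=0$, $\sigma=\mathrm{Id}$ and $\beta<1$, the particles collide \cite{CL,Demni}.
\end{ex}

\section{Spike Variation Technique}
Fix a compact set $\K\subset O$, on which the constants may now depend, and put $c_*=2+\sum_i\ell_i(x_0)$. For $0<r\leq1/2$, we call \emph{$r$-system} a linear equation
\begin{equation}\label{lin}
dY=\bigl[(L-M[\kappa])Y+\alpha\bigr]dt+\sum_j(B^jY+\beta^j)\,dW^j,\qquad Y(\tau)=v,
\end{equation}
started at a stopping time $\tau$, with $v$ being $\F_\tau$-measurable, whose coefficients are progressive and satisfy the following.
\begin{enumerate}
\item $L,B^j$ satisfy \eqref{diss} and are bounded by $\Theta$.
\item $\int\kappa_i<\infty$ and $\kappa_i\geq c_*^{-1}(\ell_i+r)^{-2}$. Moreover $\kappa_i\leq c_*\ell_i^{-2}$ where $\ell_i\geq r$.
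\item $|v|^2+\int|\beta|^2\leq C$ a.s.\ and $\|\int|\alpha|\|_4\leq Cr$. Moreover $v=0$ unless $\bar x(\tau)\in\K$, and $\beta(t)=0$ unless $\bar x(t)\in\K$.
\end{enumerate}
The weights $\kappa^\delta$ satisfy condition 2 whenever $\delta\leq r$. We set $Y=0$ before $\tau$ and $Z_i=\sqrt{a_i\kappa_i}\,\ip{n_i,Y}$. Thus $Z_i^2$ is the rate at which the $i$-th wall dissipates energy. Lemma \ref{l.energy} gives
\begin{equation}\label{energy}
\|Y^*\|_4+\bigl\|{\textstyle\int}|Z|^2\bigr\|_2\leq C.
\end{equation}
The next lemma shows that little of this energy is dissipated close to the walls.

\begin{lemma}\label{l.weight}
There are $\eta\in(0,1)$ and $C$, independent of $r$, such that every $r$-system satisfies
\[ \sum_i\E\int(\ell_i+r)^{-\eta}Z_i^2\leq C. \]
\end{lemma}

\begin{proof}
Let $S$ be a nonempty set of indices such that the $\ell_i$, $i\in S$, have a common zero $x_S$. Let $\Pi$ be the orthogonal projection onto the span of their gradients. Put $\chi(s)=s_+^3/(1+s_+^3)$ and, for $0<\nu\leq\theta/2$,
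\[ R^2=|\Pi(x-x_S)|^2+r^2,\qquad\psi_S=R^{-2\nu},\qquad\chi_S=\prod_{k\notin S}\chi(\ell_k-r). \]
The function $\chi_S$ is bounded with its first two derivatives. For $k\notin S$, so are the quantities $\chi_S/\ell_k$ and $\chi_S\kappa_k$ themselves. Since $R\geq\rho$, we have $\psi_S\leq\rho^{-\theta}$ and $|\nabla\psi_S|\leq\rho^{-1-\theta}$. Furthermore,
\[ \ip{\nabla\psi_S,n_i}=-2\nu\psi_SR^{-2}\ell_i\leq0\quad(i\in S),\qquad D^2\psi_S\leq8\nu\psi_SR^{-2}\Pi. \]
By (b2) and $|A|\leq C/\rho$, the drift of $(\chi_S\psi_S)(\bar x)$ is therefore at most
\[ C_2\nu\,\chi_S\psi_SR^{-2}+\Theta\rho^{-1-\theta}, \]
with $C_2$ independent of $\nu$ and $r$. Its diffusion coefficient is bounded by $\Theta\rho^{-1-\theta}$.

The part of the drift of $|\Pi Y|^2$ that contains $\kappa$ is
\[ -2\sum_{i\in S}Z_i^2-2\sum_{k\notin S}a_k\kappa_k\ip{n_k,Y}\ip{n_k,\Pi Y}. \]
After multiplication by $\chi_S$, the second sum is bounded by $C|Y|^2$. For $i\in S$ we have $(\ell_i+r)^2\leq2R^2$, so $\sum_{i\in S}Z_i^2\geq c|\Pi Y|^2/R^2$. Fix $\nu$ so that $C_2\nu\leq c$ for every $S$. Then the nonnegative process $\chi_S\psi_S|\Pi Y|^2$ has drift at most
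\[ -\chi_S\psi_S\sum_{i\in S}Z_i^2+\Theta\rho^{-1-\theta}\bigl(|Y|^2+|\beta|^2\bigr)+2r^{-2\nu}|Y||\alpha|. \]
Since $\rho$ is bounded below on $\K$, the initial value of this process is bounded. Localization, \eqref{inv}, \eqref{energy} and condition 3 give
\begin{equation}\label{strata}
\E\int\chi_S\psi_S\sum_{i\in S}Z_i^2\leq C.
\end{equation}

It remains to choose $S$ at each point. There is $c_0\in(0,1)$ such that any subfamily of the $\ell_k$ without a common zero has $\max|\ell_k|\geq c_0$ everywhere. Put $\varkappa=\nu/(3m)$. Fix $i$ and a point of $O$, and let $s_j=(\ell_i+2r)^{\varkappa^j}$ for $0\leq j\leq m$. If $s_m\geq c_0$, then $\ell_i+r$ is bounded below.

Otherwise $s_0<\dots<s_m<c_0$. One of the $m$ intervals $(s_j,s_{j+1}]$ contains none of the values $\ell_k$. The set $S=\{k:\ell_k\leq s_j\}$ contains $i$, and its functions have a common zero. For this set $R\leq Cs_j$, while $\ell_k-r\geq s_{j+1}/2$ for $k\notin S$. Hence
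\[ \chi_S\psi_S\geq c\,s_{j+1}^{3m}s_j^{-2\nu}=c\,s_j^{-\nu}\geq c(\ell_i+r)^{-\eta},\qquad\eta=\nu\varkappa^m. \]
Summing \eqref{strata} over $S$ and adding \eqref{energy} proves the lemma.
\end{proof}

In case (a) the lemma is empty and we take $\eta=1/2$. For two systems, each with its own weights, put
\[ \mathrm d(Y,Y')=\|(Y-Y')^*\|_2+\Bigl(\E\int|Z-Z'|^2\Bigr)^{1/2}. \]

\begin{lemma}\label{l.stab}
Suppose that two $r$-systems differ only in their weights, and that $|\log(\kappa_i'/\kappa_i)|\leq kr/(\ell_i+r)$ for an integer $k\geq1$. Then $\mathrm d(Y,Y')\leq Ckr^{\eta/2}$.
\end{lemma}
\begin{proof}
The weights $\kappa_i^{1-j/k}(\kappa_i')^{j/k}$, $0\leq j\leq k$, satisfy condition 2. So it suffices to treat $k=1$, when $|\kappa_i'/\kappa_i-1|\leq2r/(\ell_i+r)$. For $D=Y'-Y$, Young's inequality gives
\[ -\ip{D,M[\kappa']Y'-M[\kappa]Y}\leq-\frac12\ip{M[\kappa']D,D}+C\sum_i\Bigl(\frac r{\ell_i+r}\Bigr)^2Z_i^2. \]
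By Lemma \ref{l.weight}, the expected integral of the last sum is at most $Cr^\eta$. We conclude by Lemma \ref{l.energy} and the identity $Z_i'-Z_i=\sqrt{a_i\kappa_i'}\ip{n_i,D}+(\sqrt{\kappa_i'/\kappa_i}-1)Z_i$.
\end{proof}

The second order part of the cost will be expressed by the functional
\[ \Q_s(Y)=\E\Bigl[-\ip{D_x^2h(\bar x(T))Y(T),Y(T)}+\int\Bigl(\ip{D_x^2H_0\,Y,Y}+2\sum_iw_i^sZ_i^2\Bigr)\Bigr]. \]
Put $k_0=8/\theta$ in case (b) and $k_0=2$ in case (a).

\begin{lemma}\label{l.form}
For any two $r$-systems and $s,s'\in[r^{k_0},r]$,
\[ |\Q_s(Y)-\Q_{s'}(Y')|\leq C\bigl(\mathrm d(Y,Y')+r^{\eta/4}\bigr). \]
\end{lemma}
\begin{proof}
The terms with $h$ and $H_0$ are handled by \eqref{energy} and $\int|D_x^2H_0|\leq\Theta$. Let $\Lambda_i=1+(\ell_i+r)^{-\eta/4}$. Since $\ell_i+s\geq c\min(1,\ell_i+r)^{k_0}$, estimate \eqref{holder} with $\mu=1-\eta/(4k_0)$ gives
\[ |w_i^s|+|w_i^{s'}|\leq\Theta\Lambda_i,\qquad |w_i^s-w_i^{s'}|\leq\Theta\Lambda_i\frac r{\ell_i+r}\leq\Theta r^{\eta/4}\Lambda_i^2. \]
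By \eqref{energy} and Lemma \ref{l.weight},
\[ \E\int\Theta^2\Lambda_i^2Z_i^2\leq\Bigl(\E\int\Theta^4Z_i^2\Bigr)^{1/2}\Bigl(\E\int\Lambda_i^4Z_i^2\Bigr)^{1/2}\leq C, \]
and likewise for $Z'$. So the expected integral of $|w_i^s-w_i^{s'}|Z_i'^2$ is at most $Cr^{\eta/4}$. By the Cauchy--Schwarz inequality, that of $|w_i^s||Z_i^2-Z_i'^2|$ is at most $C\,\mathrm d(Y,Y')$.
\end{proof}

Given $(\tau,v,\beta)$ as in condition 3, let $Y^\delta$ solve \eqref{lin} with $L=D_xb$, $B^j=D_x\sigma^j$, $\kappa=\kappa^\delta$ and $\alpha=0$. For $\delta/2\leq\delta'\leq\delta$ we have $|\log(\kappa_i^{\delta'}/\kappa_i^\delta)|\leq C\delta/(\ell_i+\delta)$. Apply the last two lemmas with $r=\delta$ and sum over dyadic scales. This gives
\begin{equation}\label{cauchy}
|\Q_\delta(Y^\delta)-\Q_{\delta'}(Y^{\delta'})|\leq C\delta^{\eta/4},\qquad0<\delta'\leq\delta\leq1/2.
\end{equation}
On the other hand, \eqref{Pdelta} and It\^o's formula for $\ip{P^\delta Y^\delta,Y^\delta}$ give
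\begin{equation}\label{dual}
\Q_\delta(Y^\delta)=\E\ip{P^\delta(\tau)v,v}+\sum_j\E\int_\tau^T\Bigl[\ip{P^\delta\beta^j,\beta^j}+2\ip{(P^\delta B^j+Q_j^\delta)Y^\delta,\beta^j}\Bigr].
\end{equation}

We now perturb the control. Fix $u\in U$, $t_0\in[0,T)$ and a progressive set $\Gamma\subset\{\bar x\in\K\}$. Let $\Gamma_\varepsilon$ be the part of $\Gamma$ where $t_0\leq t\leq t_0+\varepsilon$. Put $u^\varepsilon=u$ on $\Gamma_\varepsilon$ and $u^\varepsilon=\bar u$ elsewhere, and let $x^\varepsilon$ be the corresponding state. The symbol $\Delta$ denotes the change in a coefficient at $\bar x(t)$ when $\bar u(t)$ is replaced by $u$. Set
\[ \Delta\mathcal H^\delta(t)=\Delta H(t)+\tfrac12\Tr[\Delta\sigma^TP^\delta(t)\Delta\sigma]. \]

\begin{prop}\label{p.cost}
Under (H1)--(H4), for every $\delta\in(0,1/2]$,
\[ \limsup_{\varepsilon\to0}\frac1\varepsilon\Bigl|J(u^\varepsilon)-J(\bar u)+\E\int\one_{\Gamma_\varepsilon}\Delta\mathcal H^\delta\Bigr|\leq C\delta^{\eta/4}. \]
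\end{prop}

\begin{proof}
Put $\xi=x^\varepsilon-\bar x$ and $X=\xi/\sqrt\varepsilon$. Since $\Delta b$ and $\Delta\sigma$ are bounded on $\Gamma$, Lemma \ref{l.energy} gives $X^*\leq\Theta$. Let $r=\varepsilon^{1/4}$ and $s=r^{k_0}$, so that $s^\theta=\varepsilon^2$ in case (b). The event $\{\xi^*>r/2\}$ has probability $O(\varepsilon^k)$ for every $k$.

\emph{Step 1: $X$ solves an $r$-system.} Write $\ell_i'=\ell_i(x^\varepsilon)$ and $\kappa_i'=1/(\ell_i\ell_i')$. Then $\kappa_i'\ip{n_i,\xi}=1/\ell_i-1/\ell_i'$. Let $\tilde\ell_i=\ell_i'$ when $|\xi|\leq r/2$, and $\tilde\ell_i=\ell_i$ otherwise. Put
\[ \tilde\kappa_i=\frac1{\ell_i(\tilde\ell_i+s)},\qquad e_i=(\kappa_i'-\tilde\kappa_i)\ip{n_i,\xi},\qquad\Xi=\rho(\bar x)^{-1}+\rho(x^\varepsilon)^{-1}. \]
The weights $\tilde\kappa$ satisfy condition 2. When $|\xi|\leq r/2$, we have $|e_i|\leq\Xi s/(\ell_i'+s)\leq s^\theta\Xi^{1+\theta}$. Otherwise $|e_i|\leq(1+|\xi|/s)\Xi$. Hence \eqref{inv} gives
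\begin{equation}\label{err}
\bigl\|{\textstyle\int}|e_i|\bigr\|_4\leq C\varepsilon^2.
\end{equation}
Let $L_\varepsilon$ and $B_\varepsilon^j$ be the averages of $D_xb(t,\cdot,u^\varepsilon)$ and $D_x\sigma^j(t,\cdot,u^\varepsilon)$ over the segment $[\bar x,x^\varepsilon]$. Then $X$ solves the $r$-system with these matrices, weights $\tilde\kappa$, $\tau=0$, $v=0$ and
\[ \alpha=\varepsilon^{-1/2}\Bigl(\one_{\Gamma_\varepsilon}\Delta b-\sum_ia_ie_in_i\Bigr),\qquad\beta=\varepsilon^{-1/2}\one_{\Gamma_\varepsilon}\Delta\sigma. \]

\emph{Step 2: expansion of the cost.} Apply It\^o's formula to $\ip{p,\xi}$. All terms are integrable by \eqref{inv} and \eqref{holder}. Omitting the arguments $t,p,q$, we get the identity
\begin{align*}
J(u^\varepsilon)-J(\bar u)={}&\E\bigl[h(x^\varepsilon(T))-h(\bar x(T))-\ip{D_xh(\bar x(T)),\xi(T)}\bigr]\\
&-\E\int\bigl[H(x^\varepsilon,u^\varepsilon)-H(\bar x,\bar u)-\ip{D_xH(\bar x,\bar u),\xi}\bigr].
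\end{align*}
The contribution of $H_0$ to the last bracket is
\[ \one_{\Gamma_\varepsilon}\bigl(\Delta H+\ip{\Delta D_xH_0,\xi}\bigr)+\int_0^1(1-\lambda)\ip{D_x^2H_0(\bar x+\lambda\xi,u^\varepsilon)\xi,\xi}\,d\lambda. \]
The expected integral of the term linear in $\xi$ is at most $C\varepsilon(\E\int_{t_0}^{t_0+\varepsilon}(1+|p|^2+|q|^2))^{1/2}=o(\varepsilon)$. The Hessian converges in measure to $D_x^2H_0(\bar x,\bar u)$ and is bounded by $\Theta(1+|q|)$. By Vitali's theorem it can be replaced by its limit with an error $o(\varepsilon)$. The same argument applies to $h$.

The contribution of the walls is exactly
\[ \sum_ia_i\ip{n_i,p}\Bigl(\frac1{\ell_i'}-\frac1{\ell_i}+\frac{\ip{n_i,\xi}}{\ell_i^2}\Bigr)=\sum_ia_iw_i^0\kappa_i'\ip{n_i,\xi}^2,\qquad w_i^0=\frac{\ip{n_i,p}}{\ell_i}. \]
By \eqref{holder} with $\mu=1-\theta/2$, we have $|w_i^0-w_i^s|\leq\Theta s^{\theta/2}\ell_i^{-\theta}$ and $|w_i^s|\leq\Theta s^{-\theta/2}$. Therefore
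\[ |w_i^0\kappa_i'-w_i^s\tilde\kappa_i|\ip{n_i,\xi}^2\leq\Theta\xi^*\bigl(s^{\theta/2}\Xi^{1+\theta}+s^{-\theta/2}|e_i|\bigr). \]
By \eqref{inv} and \eqref{err}, the right side has expected integral $O(\varepsilon^{3/2})$. We have proved
\begin{equation}\label{exp}
J(u^\varepsilon)-J(\bar u)=-\E\int\one_{\Gamma_\varepsilon}\Delta H-\frac\varepsilon2\Q_s(X)+o(\varepsilon).
\end{equation}

\emph{Step 3: linearization.} Keep $\tau,v,\beta$ from Step 1. Let $\tilde Y$ solve \eqref{lin} with $L=D_xb$, $B^j=D_x\sigma^j$, weights $\tilde\kappa$ and no drift source. The differences $L_\varepsilon-D_xb$ and $B_\varepsilon^j-D_x\sigma^j$ tend to zero in measure and are bounded by $\Theta$. Also $\|\int|\alpha|\|_4\to0$. So Lemma \ref{l.energy} gives $\mathrm d(X,\tilde Y)\to0$.

Next, $\tilde\kappa_i/\kappa_i^r=(\ell_i+r\ell_i(x_0))/(\tilde\ell_i+s)$. The absolute value of its logarithm is at most $Cr/\ell_i$ if $\ell_i\geq r$, and at most $C\log(1/r)$ if $\ell_i<r$. Lemma \ref{l.stab} gives $\mathrm d(\tilde Y,Y^r)\leq Cr^{\eta/2}\log(1/r)\to0$. By Lemma \ref{l.form} and \eqref{cauchy},
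\[ \limsup_{\varepsilon\to0}|\Q_s(X)-\Q_\delta(Y^\delta)|\leq C\delta^{\eta/4}. \]
For fixed $\delta$, the mixed term in \eqref{dual} is at most $C(\E\int_{t_0}^{t_0+\varepsilon}|P^\delta B^j+Q_j^\delta|^2)^{1/2}$, which tends to zero. Thus
\[ \Q_\delta(Y^\delta)=\frac1\varepsilon\,\E\int\one_{\Gamma_\varepsilon}\Tr[\Delta\sigma^TP^\delta\Delta\sigma]+o(1), \]
and \eqref{exp} gives the result.
\end{proof}

\section{Proof of Theorem \ref{t.SMP}}

\begin{proof}
(i) In case (a), $P^\delta$ does not depend on $\delta$, and Lemma \ref{l.bsde} gives the assertion. In case (b), use \eqref{cauchy} and \eqref{dual} with $\beta=0$ and $v=z\one_E$. Here $z$ is a fixed unit vector and $E\in\F_\tau$ is any subset of $\{\bar x(\tau)\in\K\}$. By polarization, for every stopping time $\tau$ and $\delta'\leq\delta$,
\begin{equation}\label{PC}
\E\bigl[\one_{\bar x(\tau)\in\K}|P^\delta(\tau)-P^{\delta'}(\tau)|\bigr]\leq C\delta^{\eta/4}.
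\end{equation}
Let $\tau$ be the first time at which $\bar x\in\K$ and $|P^\delta-P^{\delta/2}|\geq\delta^{\eta/8}$, with $\tau=T$ if there is none. By \eqref{PC}, such a time exists with probability at most $C\delta^{\eta/8}$. The Borel--Cantelli lemma and an exhaustion of $O$ by compact sets give the stated convergence. We put $P=0$ on $\{\bar x\notin O\}$, which is a $d\mP\times dt$-null set.

Let $\Psi$ be the invertible solution of $d\Psi=\sum_jD_x\sigma^j\Psi\,dW^j$, $\Psi(0)=\mathrm{Id}$. By It\^o's formula, the equation for $P^\delta$ says that
\[ \Psi^TP^\delta\Psi+\int_0^\cdot\Psi^T\bigl[(L^\delta)^TP^\delta+P^\delta L^\delta+G^\delta\bigr]\Psi\,dt \]
is a continuous local martingale. On $\{\tau<\tau'\}$, the set $\bar x([\tau,\tau'])$ is a compact subset of $O$. So, along $\delta=2^{-k}$, the differences $P^\delta-P$, $L^\delta-L$ and $G^\delta-G$ tend to zero uniformly on $[\tau,\tau']$. An a.s.\ uniform limit of continuous local martingales is a continuous local martingale. We represent the limit of the increments from $\tau$ as a stochastic integral and undo the conjugation by $\Psi$. This gives $Q$ and \eqref{adj2}.

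(ii) Fix $u\in U$ and a compact $\K\subset O$. Put $\Delta\mathcal H(t)=\mathcal H(t,u)-\mathcal H(t,\bar u(t))$ and choose $\Gamma=\{\bar x\in\K,\ \Delta\mathcal H>0\}$. By optimality, $J(u^\varepsilon)\geq J(\bar u)$. Proposition \ref{p.cost} and Lebesgue's differentiation theorem show that, for a.e.\ $t_0$ and all $\delta=2^{-k}$,
\[ \E\bigl[\one_\Gamma(t_0)\Delta\mathcal H^\delta(t_0)\bigr]\leq C\delta^{\eta/4}. \]
Since $\Delta\sigma$ is bounded on $\Gamma$, \eqref{PC} allows us to let $\delta\to0$. We get $\E[\one_\Gamma(t_0)\Delta\mathcal H(t_0)]\leq0$ for a.e.\ $t_0$, so $\Gamma$ is a null set. Now let $\K$ exhaust $O$ and let $u$ run through a countable dense subset of $U$. As $\bar x\in O$ a.e.\ and $\mathcal H$ is continuous in $u$, the maximum condition follows.
\end{proof}

\section{The Supercritical Case}
We finally show that the threshold $\gamma=1$ is sharp. Let $0<\gamma<1$, $O=\{x\in\R^3:x_2>0\}$ and $A(x)=(0,x_2^{-\gamma},0)$. Up to a constant vector, which can be moved into $b$, this field satisfies all of (H4)(a) except that $\vartheta=1+1/\gamma$. This exponent takes every value greater than $2$.

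Such a force is too weak to confine the state by itself. As usual, \eqref{SDE} is then understood as a multivalued equation: one adds to $x_2$ a continuous nondecreasing process $k$ that grows only when $x_2=0$. In the example below the noise acting on $x_2$ is additive, so this is a pathwise Skorokhod problem for a maximal monotone operator. It has a unique solution \cite{Cepa,Lep}.

\begin{thm}
For every $\gamma\in(0,1)$ there are data satisfying (H1)--(H3), (b2) and (b3), and an optimal pair, such that the maximum condition of Theorem \ref{t.SMP} fails at every $t\in[0,1]$, whatever the values of $p(t),q(t),P(t)$.
\end{thm}

\begin{proof}
Take $T=5$, $d=1$ and $U=[-1,1]$. Let $X$ solve $dX=X^{-\gamma}dt+\one_{t>3}\,dW$, $X(0)=1$, up to the time $\tau=4\wedge\inf\{t:X(t)=0\}$. Put
\[ E=\{X(\tau)=0\},\qquad D=\int_2^\tau X^{-1-\gamma}dt. \]
Since $X(3)$ is deterministic, $E$ and $D$ are independent of $\F_3$. On $(3,\tau)$ the drift of the nonnegative process $X^{1-\gamma}$ is
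\[ (1-\gamma)\Bigl(X^{-2\gamma}-\frac\gamma2X^{-1-\gamma}\Bigr)\leq C-cX^{-1-\gamma}, \]
so $D<\infty$ a.s. Moreover $X^{-\gamma}\leq1/(4X)+C$. A Bessel process of dimension $3/2$ reaches zero within unit time with positive probability. By comparison and Girsanov's theorem, $\mP(E)>0$.

Let $\varsigma$ be the sign of $W(2)-W(1)$. Starting from $(0,1,0)$, consider the system with random coefficients
\begin{align*}
dx_1&=\one_{[0,1]}\,u\,dW,\\
dx_2&=\bigl(x_2^{-\gamma}+\varsigma\one_{(2,3]}\,x_1\bigr)dt+\one_{(3,\tau]}\,dW+dk,\\
dx_3&=\one_E\one_{(4,5]}\,dt.
\end{align*}
Let $f=-\epsilon\one_{[0,1]}|u|^{1+\gamma}$ with $\epsilon>0$, and $h=x_3h_1(x_2)$. Here $h_1$ is smooth, $h_1(s)=0$ for $s\leq1/2$, and $h_1(s)=s^{1+\gamma}$ for $s\geq1$. These data satisfy the stated hypotheses.

For every control, $x_2(5)^{1+\gamma}=x_2(\tau)^{1+\gamma}+(1+\gamma)(5-\tau)\geq1$. For $u=0$ we have $x_2=X$ on $[0,\tau]$. Hence
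\[ J(u)-J(0)=\E\bigl[\one_Ex_2(\tau)^{1+\gamma}\bigr]-\epsilon\,\E\int_0^1|u|^{1+\gamma}dt. \]
Put $a=\varsigma x_1(1)$. The difference $x_2-X$ vanishes at time $2$. By the convexity of $s^{-\gamma}$, on $[2,\tau)$ we have
\[ d(x_2-X)\geq\bigl[-\gamma X^{-1-\gamma}(x_2-X)+a\one_{(2,3]}\bigr]dt. \]
Thus $x_2(\tau)\geq a_+e^{-\gamma D}$. Independence and the inequalities of Doob, BDG and H\"older give
\[ \E\bigl[\one_Ex_2(\tau)^{1+\gamma}\bigr]\geq\frac12\,\E\bigl[\one_Ee^{-\gamma(1+\gamma)D}\bigr]\,\E\Bigl|\int_0^1u\,dW\Bigr|^{1+\gamma}\geq c\,\E\int_0^1|u|^{1+\gamma}dt, \]
with $c>0$ independent of $u$ and $\epsilon$. So $\bar u=0$ is optimal if $\epsilon\leq c$.

For $t\in[0,1]$, the maximum condition reads
\[ q^{(1)}(t)u+\epsilon|u|^{1+\gamma}+\tfrac12P_{11}(t)u^2\leq0,\qquad|u|\leq1, \]
where $q^{(1)}$ is the first component of $q$. Adding the inequalities for $u$ and $-u$ gives $2\epsilon|u|^{1+\gamma}+P_{11}(t)u^2\leq0$. Since $1+\gamma<2$, this is false for small $u\neq0$.
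\end{proof}

\noindent\textsc{Remark.} This settles the range of exponents. We do not know whether conditions (b1)--(b3) can be removed in the critical case. Conditions (b1) and (b3) were used only to prove Theorem \ref{t.first}.

\end{document}
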